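# Sharp error bounds and strong convergence for asymmetric generalized hybrid mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an $(\alpha,\beta)$-generalized hybrid mapping $T$ of a nonempty closed convex subset $C$ of a real Hilbert space into itself, where $\alpha+\beta\ge 1$ and $\alpha\ge\beta$. Nonexpansive, nonspreading and hybrid mappings all correspond to $\alpha-\beta=1$. We prove that if $\alpha-\beta\neq1$, then the fixed point set $F(T)$ is nonempty, even when $C$ is unbounded, and

$$d\bigl(x,F(T)\bigr)\le \frac{\alpha-\sqrt{\alpha-\beta}}{(1-\sqrt{\alpha-\beta})^2}\,\|x-Tx\|,\quad \forall x\in C.$$

The constant is best possible for each such pair. Conversely, every averaged nonexpansive self-mapping of $C$ with a global linear error bound is generalized hybrid for one of these pairs. We also prove that, for $\alpha+\beta\ge1$, all $(\alpha,\beta)$-generalized hybrid self-mappings of complete metric spaces have fixed points if and only if $\alpha+\beta\ne1$ and $\alpha-\beta\ne1$. Their Picard iterates then converge geometrically. As applications, we characterize global error bounds for monotone inclusions by a two-point inequality. For the mappings in the displayed estimate with $\alpha+\beta>1$, we also show that the iteration of Takahashi, Wong and Yao, with a specific choice of coefficients, has worst-case norm error of exact order $n^{-1/2}$.

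**MSC:** 47H05; 47H09; 47H10; 54H25

**Keywords:** generalized hybrid mapping; fixed point; error bound; Picard iteration; Halpern iteration; maximal monotone operator; resolvent

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T$. Following Kocourek, Takahashi and Yao [1], we say that $T:C\to H$ is *$(\alpha,\beta)$-generalized hybrid*, where $\alpha,\beta\in\mathbb R$, if

$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2,\quad\forall x,y\in C. \tag{1.1}$$

Such a mapping need not be continuous. The pairs $(1,0)$, $(2,1)$ and $(\frac32,\frac12)$ give the nonexpansive, nonspreading [2] and hybrid [3] mappings. All three lie on the line $\alpha-\beta=1$. On this line, (1.1) is symmetric in $x$ and $y$ and defines the $\lambda$-hybrid mappings of [4]. The basic existence theorem treats all pairs alike.

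**Theorem 1** ([1]) *A generalized hybrid mapping $T:C\to C$ has a fixed point if and only if $\{T^nx\}$ is bounded for some $x\in C$.*

Takahashi, Wong and Yao [5] studied an iteration of Halpern's type [6] which composes three mappings: a generalized hybrid mapping, a forward-backward mapping and a resolvent. Their convergence theorem also treats all pairs alike, and it contains the following result.

**Theorem 2** ([5, Theorem 11]) *Suppose that $T:C\to C$ is generalized hybrid and has a fixed point. Given $w,x_1\in C$, put*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_nw+(1-\alpha_n)Tx_n\}, \tag{1.2}$$

*where $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$. Then $\{x_n\}$ converges in norm to the point of $F(T)$ nearest to $w$.*

**Remark** The other two mappings in [5] are nonexpansive, so they satisfy (1.1) as well. When does a resolvent or a forward-backward mapping satisfy (1.1) *off* the line $\alpha-\beta=1$? More generally, what property of a mapping does the asymmetry of (1.1) express?

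In this paper, we show that it expresses an error bound. Call the pair $(\alpha,\beta)$ *asymmetric* if

$$\alpha+\beta\ge1,\qquad \alpha\ge\beta,\qquad\alpha-\beta\ne1,$$

and call $T$ *asymmetric generalized hybrid* if it satisfies (1.1) for such a pair. The first two conditions exclude little. If $\alpha+\beta<1$, or if $\alpha+\beta>1$ and $\alpha<\beta$, then the identity is the only self-mapping satisfying (1.1); see Lemma 3 and Theorem 11. Our Hilbert space results do not cover the remaining half-line $\alpha+\beta=1$, $\alpha<\beta$.

We say that $T$ has a *linear error bound* if $F(T)\neq\emptyset$ and there is $\kappa\geq 0$ with

$$d\bigl(x,F(T)\bigr)\le\kappa\|x-Tx\|,\quad\forall x\in C. \tag{1.3}$$

Theorem 9 shows that every asymmetric generalized hybrid self-mapping of $C$ has a linear error bound, and it gives the best constant. Theorem 10 is a converse. Theorem 11 determines the pairs for which a fixed point exists in every complete metric space, and gives geometric convergence of $\{T^nx\}$ for them.

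In particular, for asymmetric pairs the boundedness condition in Theorem 1 and the existence assumption in Theorem 2 always hold. For example, Takahashi and Yao [7] obtained a fixed point, assuming a bounded orbit, for self-mappings satisfying

$$3\|Tx-Ty\|^2\le2\|Tx-y\|^2+\|Ty-x\|^2.$$

This is the pair $(\frac32,1)$. We find that no boundedness assumption is needed and that (1.3) holds with the sharp constant $5+3\sqrt2$.

The closest existence result known to us is due to Kawasaki [8, Theorem 1]; see also [9]. It gives convergence of $\{T^nx\}$ in complete metric spaces for a six-parameter class of mappings. When specialized to (1.1) with $\alpha>1$ and $\beta>0$, its hypotheses require $\alpha+\beta-1>4\min\{\alpha-1,\beta\}$. They therefore exclude the whole sector

$$\tfrac13(\alpha-1)\le\beta\le3(\alpha-1),\qquad \alpha>1,$$

which contains $(\frac32,1)$. Theorem 11 shows that the only true exceptions in this sector lie on the ray $\beta=\alpha-1$. Its proof uses all the distances between points of an orbit. Such double sequences were used by Suzuki [10] and Kohsaka [11] to prove asymptotic regularity under symmetric conditions.

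Error bounds are a standard hypothesis for linear convergence, and they are also known to be necessary for it in a suitable sense; see [12, 13]. The characterization obtained here involves neither the solution set nor an iteration. Finally, Barros, Behling, Guigues and Santos [14] derived norm rates for Halpern's iteration in $\mathbb R^n$ from an assumed error bound, including the order $n^{-1/2}$ in the linear case. In Theorem 12 this order follows from (1.1) alone, and we show that it is attained for every asymmetric pair with $\alpha+\beta>1$.

## 2 Preliminaries

We write $P_F$ for the metric projection onto a nonempty closed convex set $F$. Metric spaces are assumed nonempty. In a metric space $(X,d)$, condition (1.1) is read with distances in place of norms of differences. We always put

$$s=\alpha-\beta,\qquad\text{and}\qquad r=\sqrt s\quad\text{if } s\ge0.$$

For an asymmetric pair, define

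$$K=K(\alpha,\beta)=\frac{\alpha-r}{(1-r)^2}=\frac12+\frac{\alpha+\beta-1}{2(1-r)^2}\ge\frac12. \tag{2.1}$$

**Lemma 3** *Let $T$ be an $(\alpha,\beta)$-generalized hybrid mapping of a subset of a metric space into that space.*

(1) *If $\alpha+\beta<1$, then $T$ is the identity.*

(2) *If $p\in F(T)$, then $d(Tx,p)\le d(x,p)$ for all $x$. If also $s<0$, then equality holds.*

(3) *If $s>0$, then $T$ is $(\alpha',\beta')$-generalized hybrid, where $\alpha'=\alpha/s$ and $\beta'=(\alpha-1)/s$. Here $\alpha'-\beta'=1/s$ and $\alpha'+\beta'-1=(\alpha+\beta-1)/s$. If $(\alpha,\beta)$ is asymmetric, then $K(\alpha',\beta')=K(\alpha,\beta)$.*

*Proof* Putting $y=x$ in (1.1) gives $(1-\alpha-\beta)d(x,Tx)^2\le0$, which proves (1). Applying (1.1) to $(p,x)$ and to $(x,p)$ gives $d(Tx,p)^2\le d(x,p)^2$ and $s\,d(Tx,p)^2\le s\,d(x,p)^2$, which prove (2). Interchanging $x$ and $y$ in (1.1) gives

$$\alpha d(Tx,Ty)^2-\beta d(x,Ty)^2\le(\alpha-1)d(Tx,y)^2+(1-\beta)d(x,y)^2.$$

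Division by $s$ yields (1.1) for $(\alpha',\beta')$. The identities in (3) follow by substitution. □

By (2), a generalized hybrid mapping $T:C\to H$ with a fixed point is quasi-nonexpansive. Hence $F(T)$ is closed and convex; see [5, Section 2].

**Lemma 4** *Let $T$ be an $(\alpha,\beta)$-generalized hybrid self-mapping of a metric space $X$, and put $c_0=\max\{1,4|\alpha|,4|\beta|\}$. Then*

$$d(x,Ty)\le d(x,y)+c_0d(x,Tx),\quad\forall x,y\in X.$$

*In particular, $d(x,T^mx)\le c_0m\,d(x,Tx)$ for all $m\ge1$.*

*Proof* Put $a=d(x,Ty)$, $b=d(x,y)$ and $\ell=d(x,Tx)$. From (1.1) and the triangle inequality,

$$\begin{aligned}a^2-b^2&\le\beta\bigl(d(Tx,y)^2-b^2\bigr)-\alpha\bigl(d(Tx,Ty)^2-a^2\bigr)\\&\le|\beta|\ell(2b+\ell)+|\alpha|\ell(2a+\ell)\le\tfrac12c_0\ell(a+b+\ell).\end{aligned}$$

If $a+b>\ell$, division by $a+b$ gives $a-b\le c_0\ell$. Otherwise $a\le\ell\le c_0\ell$. The last assertion follows by induction. □

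For $x,u,y,v\in H$, put

$$\Phi(x,u;y,v)=2\langle x-y,su-v\rangle-s\|u\|^2-\|v\|^2+2\alpha\langle u,v\rangle. \tag{2.2}$$

Expanding the squares gives the next lemma.

**Lemma 5** *If $x'=x-u$ and $y'=y-v$, then*

$$\beta\|x'-y\|^2+(1-\beta)\|x-y\|^2-\alpha\|x'-y'\|^2-(1-\alpha)\|x-y'\|^2=\Phi(x,u;y,v).$$

*Thus (1.1) holds if and only if $\Phi(x,x-Tx;y,y-Ty)\ge0$ for all $x,y\in C$.*

We shall use two families of examples. The second consists of relaxed inexact projections, and it shows that every nonempty closed convex set occurs as a fixed point set.

**Lemma 6** *Let $(\alpha,\beta)$ be asymmetric.*

(1) *The mapping $Tx=(1-1/K)x$ on $\mathbb R$ is $(\alpha,\beta)$-generalized hybrid.*

(2) *Put $t=(1+s)/(2\alpha)\in(0,1]$. Let $F\subset H$ be nonempty, closed and convex, and let $\pi:H\to F$ satisfy*

$$\langle x-\pi x,p-\pi x\rangle\le(1-t)\|x-\pi x\|^2,\quad\forall x\in H,\ p\in F, \tag{2.3}$$

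*as $\pi=P_F$ does. Then $T=I-2t(I-\pi)$ is $(\alpha,\beta)$-generalized hybrid and $F(T)=F$.*

*Proof* Write $u=x-Tx$ and $v=y-Ty$. In (1), we have $x=Ku$ and $y=Kv$, and so $\Phi(x,u;y,v)=(2K-1)(ru-v)^2\ge0$.

In (2), put $Q(x,y)=2\langle x-\pi y,u\rangle-\|u\|^2$. By (2.3),

$$Q(x,y)=4t\bigl((1-t)\|x-\pi x\|^2-\langle x-\pi x,\pi y-\pi x\rangle\bigr)\ge0.$$

Since $\pi y=y-v/(2t)$, we also have $Q(x,y)=2\langle x-y,u\rangle+t^{-1}\langle u,v\rangle-\|u\|^2$. Hence

$$\Phi(x,u;y,v)=sQ(x,y)+Q(y,x)\ge0.$$

Clearly $F(T)=F(\pi)\subset F$. If $x\in F$, then (2.3) with $p=x$ gives $\pi x=x$. □

Fix a Banach limit $\mu$, that is, a positive shift-invariant linear functional on $\ell^\infty$ with $\mu(1)=1$; see [15]. A bounded sequence $\{a_n\}\subset H$ has a *mean* $\bar a$, defined by $\langle\bar a,h\rangle=\mu_n\langle a_n,h\rangle$ for all $h\in H$. The mean lies in the closed convex hull of the sequence. We put $V\{a_n\}=\mu_n\|a_n-\bar a\|^2$. Neither $\bar a$ nor $V\{a_n\}$ changes when the sequence is shifted. For two bounded sequences, expansion around their means gives

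$$\mu_n\mu_m\|a_m-b_n\|^2=\|\bar a-\bar b\|^2+V\{a_n\}+V\{b_n\}. \tag{2.4}$$

## 3 Error bounds and strong convergence theorems

To prove the error bound, we would like to solve $x=y+b(y-Ty)$ for $y$, as in Browder's approximation [16], and to repeat this step as in the proximal point method [17]. When $T$ is discontinuous, this equation need not have a solution. We solve it for means instead. The use of Banach limits with (1.1) comes from [1]; the additional ingredient here is a variance condition.

Let $T:C\to C$. Call $(x,u)\in C\times H$ *admissible* if there is a bounded sequence $\{x_n\}\subset C$, with $\{Tx_n\}$ bounded, such that $\{x_n\}$ has mean $x$, $\{Tx_n\}$ has mean $x-u$, and

$$V\{x_n\}\le V\{Tx_n\}.$$

Constant sequences show that $(x,x-Tx)$ is admissible for every $x\in C$.

**Lemma 7** *Let $T:C\to C$ be $(\alpha,\beta)$-generalized hybrid with $s\ge0$.*

(1) *If $(x,u)$ and $(y,v)$ are admissible, then $\Phi(x,u;y,v)\ge0$.*

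(2) *For each $x\in C$ and $b>0$, there is an admissible $(y,v)$ with $x=y+bv$.*

*Proof* (1) Take sequences $\{x_m\}$ and $\{y_n\}$ as in the definition. Write (1.1) for $(x_m,y_n)$, and apply $\mu_m$ and then $\mu_n$. By (2.4) and Lemma 5,

$$0\le\Phi(x,u;y,v)+s\bigl(V\{x_n\}-V\{Tx_n\}\bigr)+\bigl(V\{y_n\}-V\{Ty_n\}\bigr).$$

The last two terms are nonpositive.

(2) Put $\theta=b/(1+b)$, $y_1=x$ and $y_{n+1}=(1-\theta)x+\theta Ty_n\in C$. By Lemma 4,

$$\|y_{n+1}-x\|=\theta\|Ty_n-x\|\le\theta\|y_n-x\|+\theta c_0\|x-Tx\|.$$

Thus $\{y_n\}$ and $\{Ty_n\}$ are bounded. Denote their means by $y$ and $y-v$. Shift invariance gives

$$y=(1-\theta)x+\theta(y-v),\qquad V\{y_n\}=\theta^2V\{Ty_n\}.$$

Hence $x=y+bv$ and $(y,v)$ is admissible. □

For Picard iterates, we replace the displacement $d(x,Tx)$ by a weighted sum along the orbit.

**Lemma 8** *Let $T$ be an $(\alpha,\beta)$-generalized hybrid self-mapping of a metric space, with $\alpha\ge1$. For $0<\theta<1$, put*

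$$L(x)=\sum_{m=1}^\infty\theta^md(x,T^mx)^2,\qquad M_\theta=c_0^2\sum_{m=1}^\infty m^2\theta^m.$$

*Then $\theta d(x,Tx)^2\le L(x)\le M_\theta d(x,Tx)^2$ and*

$$(\alpha-\beta\theta)L(Tx)\le\Bigl(\frac{\alpha-1}{\theta}+1-\beta\Bigr)L(x). \tag{3.1}$$

*Proof* The lower bound is the first term of the series, and the upper bound follows from Lemma 4. Put $y=T^mx$ in (1.1), multiply by $\theta^m$ and sum over $m\ge1$. We obtain

$$\alpha L(Tx)+(1-\alpha)\bigl(\theta^{-1}L(x)-d(x,Tx)^2\bigr)\le\beta\theta L(Tx)+(1-\beta)L(x).$$

Dropping the nonnegative term $(\alpha-1)d(x,Tx)^2$ from the left side gives (3.1). □

We can now prove the main theorem.

**Theorem 9** *Let $(\alpha,\beta)$ be asymmetric, and let $T:C\to C$ be $(\alpha,\beta)$-generalized hybrid. Then $F(T)\neq\emptyset$ and*

$$d\bigl(x,F(T)\bigr)\le K(\alpha,\beta)\|x-Tx\|,\quad\forall x\in C. \tag{3.2}$$

*For each asymmetric pair, the constant is best possible, already for $C=H=\mathbb R$.*

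*Proof* By Lemma 3(3), it suffices to prove (3.2) for $0\le s<1$. Note that $\alpha\ge(1+s)/2>r$.

Let $(x,u)$ be admissible and let $b>0$. Take an admissible $(y,v)$ with $x-y=bv$. By Lemma 7(1),

$$0\le\Phi(x,u;y,v)=2(bs+\alpha)\langle u,v\rangle-(2b+1)\|v\|^2-s\|u\|^2,$$

and hence

$$(2b+1)\|v\|^2-2(bs+\alpha)\|u\|\|v\|+s\|u\|^2\le0. \tag{3.3}$$

Case 1: $s>0$. Choose $b=(\alpha-r)/(r(1-r))$. Then $bs+\alpha=(b+1)r$, and (3.3) becomes

$$\bigl(\|v\|-r\|u\|\bigr)\bigl((2b+1)\|v\|-r\|u\|\bigr)\le0.$$

Both factors would be positive if $\|v\|>r\|u\|$. Therefore

$$\|v\|\le r\|u\|,\qquad\|x-y\|\le br\|u\|=(1-r)K\|u\|.$$

Now fix $x\in C$ and repeat this step, starting from $(z_0,u_0)=(x,x-Tx)$. We obtain admissible pairs $(z_k,u_k)$ with

$$\|u_k\|\le r^k\|u_0\|,\qquad\|z_{k+1}-z_k\|\le(1-r)Kr^k\|u_0\|.$$

Thus $u_k\to0$, and $\{z_k\}$ converges to some $p\in C$ with $\|x-p\|\le K\|u_0\|$. By Lemma 7(1),

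$$0\le\lim_{k\to\infty}\Phi(z_k,u_k;p,p-Tp)=-\|p-Tp\|^2.$$

So $p\in F(T)$, and (3.2) holds.

Case 2: $s=0$. Here $K=\alpha$. Given $0<q<1$, choose $b=\alpha/q$. From (3.3), we have $(2b+1)\|v\|\le2\alpha\|u\|$, and so

$$\|v\|\le q\|u\|,\qquad \|x-y\|\le\alpha\|u\|.$$

The iteration in Case 1 now gives $p\in F(T)$ with $\|x-p\|\le\alpha(1-q)^{-1}\|x-Tx\|$. Letting $q\to0$ proves (3.2).

For every asymmetric pair, the mapping in Lemma 6(1) gives equality in (3.2) at every point. □

**Remark** The assumption $T(C)\subset C$ cannot be omitted. In Lemma 6(2), take $H=\mathbb R^2$, $F=\{(\xi,\eta):\eta\ge\xi^2\}$ and $\pi=P_F$, and restrict $T$ to $C=\mathbb R\times\{0\}$. The only fixed point is $0$, but $\|x-Tx\|\le2\|x\|^2$ on $C$.

The converse of Theorem 9 holds after any relaxation of the mapping.

**Theorem 10** *Let $T:C\to H$ be $(\alpha_0,\beta_0)$-generalized hybrid with $\alpha_0\ge\beta_0$. Let $0<t<1$, and suppose that $U=(1-t)I+tT$ maps $C$ into itself. Then the following are equivalent:*

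(1) *$T$ has a linear error bound;*

(2) *$U$ is asymmetric generalized hybrid.*

*In particular, an averaged nonexpansive self-mapping of $C$ has a linear error bound if and only if it is asymmetric generalized hybrid.*

*Proof* Since $I-U=t(I-T)$, Theorem 9 shows that (2) implies (1).

Assume (1.3). The identity satisfies (1.1) for every pair, so we may assume $T\ne I$. Put $u=x-Tx$, $v=y-Ty$ and $\gamma=2\alpha_0/(1+\alpha_0-\beta_0)$. Adding the inequalities of Lemma 5 for $(x,y)$ and $(y,x)$, we get

$$2\langle x-y,u-v\rangle\ge\|u\|^2+\|v\|^2-2\gamma\langle u,v\rangle. \tag{3.4}$$

For $p\in F(T)$, Lemma 3(2) gives $2\langle y-p,v\rangle\ge\|v\|^2$. Hence $2\langle y-x,v\rangle\ge\|v\|^2-2\|x-p\|\|v\|$. As $p$ is arbitrary, (1.3) yields

$$2\langle y-x,v\rangle\ge\|v\|^2-2\kappa\|u\|\|v\|. \tag{3.5}$$

Choose $s\in(0,1)$ so close to $1$ that $(1-s)\kappa\le(1-t)\sqrt s$. Then

$$2(1-s)\kappa\|u\|\|v\|\le(1-t)\bigl(s\|u\|^2+\|v\|^2\bigr).$$

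Adding $s$ times (3.4) to $1-s$ times (3.5), we therefore obtain

$$2\langle x-y,su-v\rangle\ge t\bigl(s\|u\|^2+\|v\|^2\bigr)-2s\gamma\langle u,v\rangle.$$

After multiplication by $t$, this says that $\Phi(x,tu;y,tv)\ge0$ for $\alpha=s\gamma/t$ and $\beta=\alpha-s$. Thus $U$ is $(\alpha,\beta)$-generalized hybrid. Since $U\ne I$, Lemma 3(1) gives $\alpha+\beta\ge1$, so the pair is asymmetric.

An averaged nonexpansive mapping is, by definition, a mapping $U$ of the above form with $T$ nonexpansive. This gives the last assertion. □

The next theorem needs neither convexity nor an inner product.

**Theorem 11** *Let $\alpha+\beta\ge1$. Then the following are equivalent:*

(1) *$\alpha+\beta\ne1$ and $\alpha-\beta\ne1$;*

(2) *every $(\alpha,\beta)$-generalized hybrid self-mapping $T$ of a complete metric space has a fixed point;*

(3) *there are $M>0$ and $q\in(0,1)$, depending only on $\alpha$ and $\beta$, such that every orbit $\{T^nx\}$ of every such mapping converges to a fixed point $p$, and*

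$$d(T^nx,p)\le Mq^nd(x,Tx),\quad\forall n\ge0.$$

*Suppose that (1) holds. If $\alpha<\beta$, then every such mapping is the identity. If $\alpha\ge1$ and $0\le\beta\le\alpha$, then every $q\in(\sqrt{1-1/K},1)$ can be used in (3), with $M$ depending also on $q$, and no $q<1-1/K$ can be used.*

*Proof* Clearly (3) implies (2). If $\alpha+\beta=1$, the mapping which interchanges the points of a two-point space satisfies (1.1) with equality. If $\alpha-\beta=1$, then $\alpha\ge1$, and the translation $Tx=x-1$ of $\mathbb R$ gives $\Phi=2\alpha-2\ge0$. Neither mapping has a fixed point, so (2) implies (1).

Assume (1). It suffices to find constants $M_0$ and $q<1$ such that

$$d(T^nx,T^{n+1}x)\le M_0q^nd(x,Tx). \tag{3.6}$$

Indeed, $\{T^nx\}$ then converges to some $p$ at the required rate. Applying (1.1) to $(T^nx,p)$ and letting $n\to\infty$ gives $d(p,Tp)^2\le0$.

By Lemma 3(3), we may assume $s<1$. This reduction preserves $K$ and the set of conditions $\alpha\ge1$, $0\le\beta\le\alpha$. We distinguish three cases.

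Case 1: $\alpha\le1$. Here the usual one-step argument applies. Putting $y=Tx$ in (1.1), we have

$$\alpha d(Tx,T^2x)^2\le(1-\beta)d(x,Tx)^2. \tag{3.7}$$

If $\alpha>0$, then $(1-\beta)/\alpha<1$, and (3.6) follows. If also $s<0$, then Lemma 3(2) gives $d(x,p)=d(T^nx,p)\to0$, so $T$ is the identity. If $\alpha=1$ and $s\ge0$, then (3.7) gives the factor $r=1-1/K\le\sqrt{1-1/K}$.

If $\alpha\le0$, then $\beta-1>-\alpha\ge0$. By (3.7),

$$d(x,Tx)^2\le\Bigl(\frac{-\alpha}{\beta-1}\Bigr)^nd(T^nx,T^{n+1}x)^2,\quad\forall n\ge1.$$

The right side tends to $0$ by Lemma 4, so $T$ is the identity.

Case 2: $\alpha>1$ and $s\le0$. If $s<0$, take $\theta=\alpha/\beta$ in (3.1). This gives $0\le(s/\alpha)L(x)$, so $T$ is the identity. If $s=0$, then $K=\alpha$. For $q\in(\sqrt{1-1/K},1)$, take $\theta=(1-1/K)/q^2$. Then (3.1) becomes $L(Tx)\le q^2L(x)$, and Lemma 8 gives (3.6) with $M_0=\sqrt{M_\theta/\theta}$.

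Case 3: $\alpha>1$ and $0<s<1$. Then $\beta>0$. Put

$$g=\sqrt{(\alpha-1)\beta},\qquad\rho=\frac{g+r}{\alpha},\qquad\theta=\frac{g}{\beta\rho}.$$

The inequality $\theta<1$ is equivalent to $s(\alpha-1)<\beta$, which holds because $\beta-s(\alpha-1)=\alpha(1-s)$. Since $\alpha\rho^2-2g\rho+\beta-1=0$, we have

$$\alpha-\beta\theta=\frac r\rho>0,\qquad\frac{\alpha-1}\theta+1-\beta=g\rho+1-\beta=r\rho.$$

Thus (3.1) gives $L(Tx)\le\rho^2L(x)$.

To estimate $\rho$, note that $\alpha^2=(g+r)^2+(\sqrt\beta-r\sqrt{\alpha-1})^2$. Therefore

$$1-\rho^2=\frac{(\sqrt\beta-r\sqrt{\alpha-1})^2}{\alpha^2}=\frac{(1-s)^2}{(\sqrt\beta+r\sqrt{\alpha-1})^2}.$$

By the Cauchy-Schwarz inequality,

$$(\sqrt\beta+r\sqrt{\alpha-1})^2\le(1+r)\bigl(\beta+r(\alpha-1)\bigr)=(1+r)^2(\alpha-r).$$

Hence $\rho^2\le1-1/K$, and Lemma 8 gives (3.6) for every $q\in[\rho,1)$.

Finally, Lemma 6(1) shows that no $q<1-1/K$ can be used. □

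**Remark** The displacement need not decrease strictly at each step, so a one-step contraction argument cannot prove Theorem 11. For example, $Tx=P_{[0,1]}(x-1)$ is firmly nonexpansive on $\mathbb R$ and satisfies (1.3) with best constant $2$. By Theorem 10 it is generalized hybrid for an asymmetric pair, and $\alpha+\beta>1$ by (2.1) and Theorem 9. Yet its orbit $2,1,0$ begins with two steps of equal length.

## 4 Applications

We first return to the iteration (1.2). The coefficients below satisfy the conditions of Theorem 2.

**Theorem 12** *Let $(\alpha,\beta)$ be asymmetric, and let $T:C\to C$ be $(\alpha,\beta)$-generalized hybrid. Generate $\{x_n\}$ by (1.2) with*

$$x_1=w\in C,\qquad\alpha_n=\frac2{n+2},\qquad\beta_n=\frac n{2n+2},$$

*and put $z=P_{F(T)}w$. Then*

$$\|x_n-z\|\le\frac{2K\|w-z\|}{\sqrt n}\le\frac{2K^2\|w-Tw\|}{\sqrt n},\quad\forall n\ge1. \tag{4.1}$$

*For each asymmetric pair with $\alpha+\beta>1$, there are such a mapping on $C=\mathbb R^2$ and a point $w$ for which $\lim_n\sqrt n\|x_n-z\|>0$.*

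*Proof* Put $F=F(T)$, $R=\|w-z\|$, $y_n=\frac12(x_n+Tx_n)$ and $g_n=\|x_n-Tx_n\|$. The iteration reads

$$(n+1)x_{n+1}=w+ny_n. \tag{4.2}$$

For $p\in F$, the parallelogram law and Lemma 3(2) give

$$\|y_n-p\|^2\le\|x_n-p\|^2-\tfrac14g_n^2.$$

Taking $p=P_Fx_n$ and using Theorem 9, we get $d(y_n,F)\le K_1g_n$, where $K_1=\sqrt{K^2-1/4}$. Since $\langle w-z,P_Fy_n-z\rangle\le0$, it follows that $\langle w-z,y_n-z\rangle\le RK_1g_n$. Hence

$$\begin{aligned}(n+1)^2\|x_{n+1}-z\|^2&\le n^2\|x_n-z\|^2+R^2+2RK_1ng_n-\tfrac14n^2g_n^2\\&\le n^2\|x_n-z\|^2+(1+4K_1^2)R^2.\end{aligned}$$

Now $1+4K_1^2=4K^2\ge1$, so induction gives $n^2\|x_n-z\|^2\le4K^2R^2n$. Together with Theorem 9, this proves (4.1).

Suppose that $\alpha+\beta>1$, so that $t=(1+s)/(2\alpha)<1$. Put

$$F=\{(\xi,\eta):\eta\le-\xi^2\},\quad w=(0,1),\quad c=\tfrac23t^2\sqrt{1-t},\quad p_n=\Bigl(\frac c{\sqrt n},-\frac{c^2}n\Bigr)\in F.$$

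Then $P_Fw=0$. Define $x_1=w$ and

$$(n+1)x_{n+1}=w+n\bigl((1-t)x_n+tp_n\bigr). \tag{4.3}$$

Write $n(x_n-p_n)=(-ca_n,b_n)$. Then $a_1=1$, $b_1=1+c^2$ and

$$a_{n+1}=(1-t)a_n+\sqrt{n+1}-\sqrt n,\qquad b_{n+1}=1+(1-t)b_n.$$

Thus $\{b_n\}$ is bounded, $b_n\ge1$, and

$$0<\sqrt n\,a_n\le\sum_{k=1}^n(1-t)^{n-k}\sqrt{n/k}\le\sum_{j=0}^\infty(j+1)(1-t)^j=t^{-2}.$$

Put $(e_1,e_2)=x_n-p_n$ and $\delta=c/\sqrt n$. Since $e_2>0$, for every $p=(\xi,\eta)\in F$ we have

$$\begin{aligned}\langle x_n-p_n,p-p_n\rangle&\le e_1(\xi-\delta)-e_2(\xi^2-\delta^2)\le\frac{(e_1-2\delta e_2)^2}{4e_2}\\&=\frac{c^2(\sqrt n\,a_n+2b_n)^2}{4n^2b_n}\le\frac{9c^2b_n}{4t^4n^2}\le(1-t)\|x_n-p_n\|^2.\end{aligned} \tag{4.4}$$

The points $x_n$ are distinct. Indeed, the second coordinate of $x_n$ is $(b_n-c^2)/n$. This is the average of the first $n$ terms of the strictly decreasing sequence

$$1,\ \Delta,\ (1-t)\Delta,\ (1-t)^2\Delta,\ \dots,\qquad \Delta=1-t(1+c^2)\in(0,1).$$

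We may therefore define $\pi x_n=p_n$, and $\pi x=P_Fx$ at all other points. By (4.4) and Lemma 6(2), $T=I-2t(I-\pi)$ is $(\alpha,\beta)$-generalized hybrid with $F(T)=F$. For this mapping, (4.2) is exactly (4.3). Since $x_n=p_n+O(1/n)$, we obtain $\sqrt n\|x_n\|\to c>0$. □

**Remark** For $\beta=\alpha-1\ge0$, there is no bound $\|x_n-z\|\le\varepsilon_n\|w-z\|$ with $\varepsilon_n\to0$ valid for the whole class. Indeed, for $k\ge\alpha$ the mapping $Tx=(1-1/k)x$ on $\mathbb R$ gives

$$\Phi=(2k-\alpha)(u-v)^2+(\alpha-1)(u^2+v^2)\ge0.$$

With $x_1=w=1$ we have $z=0$, while $x_n\to1$ as $k\to\infty$ for each fixed $n$.

On the boundary $\alpha+\beta=1$, the sharp constant determines the mappings completely.

**Theorem 13** *Let $\alpha\ge\frac12$ and $\alpha\ne1$. A mapping $T:C\to C$ is $(\alpha,1-\alpha)$-generalized hybrid if and only if $T=2P_F-I$ on $C$ for some nonempty closed convex set $F\subset C$.*

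*Proof* The pair is asymmetric and $K=\frac12$. Suppose that $T$ satisfies (1.1), and put $p=P_{F(T)}x$. By Theorem 9 and Lemma 3(2),

$$\|Tx-p\|\le\|x-p\|\le\tfrac12\|x-Tx\|.$$

The parallelogram law gives $p=\frac12(x+Tx)$. The converse is Lemma 6(2) with $t=1$ and $\pi=P_F$. □

We now answer the question in the Introduction for the other two mappings of [5]. For a set-valued operator $G$ on $H$, let $\kappa(G)$ be the least $\kappa\ge0$ such that

$$d(z,G^{-1}0)\le\kappa\|u\|\quad\text{whenever }u\in Gz.$$

We put $\kappa(G)=\infty$ if $G$ has no zero or no such constant exists. For a maximal monotone operator $B$ and $\lambda>0$, the resolvent $J_\lambda=(I+\lambda B)^{-1}$ is defined on all of $H$ and is firmly nonexpansive; see [17].

**Theorem 14** *Let $A:C\to H$ be $\nu$-inverse strongly monotone with $\nu>0$, that is, $\langle x-y,Ax-Ay\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y\in C$. Let $B$ be a maximal monotone operator with domain in $C$, and let $0<\lambda<2\nu$. Then $U=J_\lambda(I-\lambda A)$ is asymmetric generalized hybrid on $C$ if and only if $\kappa(A+B)<\infty$.*

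*Proof* We have $U(C)\subset C$ and $F(U)=(A+B)^{-1}0$. By Theorem 10, it suffices to verify two standard facts: $U$ is averaged, and $U$ has a linear error bound exactly when $\kappa(A+B)<\infty$.

For $x,y\in C$, put $e=(x-Ux)-(y-Uy)$ and $f=\lambda(Ax-Ay)$. Then

$$\|x-y-f\|^2\le\|x-y\|^2-(2\nu/\lambda-1)\|f\|^2,$$

so $I-\lambda A$ is nonexpansive. Firm nonexpansiveness of $J_\lambda$ and the Cauchy-Schwarz inequality give

$$\|Ux-Uy\|^2\le\|x-y-f\|^2-\|e-f\|^2\le\|x-y\|^2-\delta\|e\|^2,$$

where $\delta=1-\lambda/(2\nu)>0$. Hence $I-(1+\delta)(I-U)$ is nonexpansive, and $U$ is averaged.

If $u\in(A+B)z$, then $z=J_\lambda(z-\lambda Az+\lambda u)$, and so $\|z-Uz\|\le\lambda\|u\|$. Thus an error bound for $U$ implies $\kappa(A+B)<\infty$. Conversely, the vector

$$\lambda^{-1}\bigl((I-\lambda A)x-(I-\lambda A)Ux\bigr)$$

belongs to $(A+B)Ux$ and has norm at most $\|x-Ux\|/\lambda$. If $\kappa(A+B)<\infty$, this gives

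$$d\bigl(x,F(U)\bigr)\le\bigl(1+\kappa(A+B)/\lambda\bigr)\|x-Ux\|.\qquad\square$$

Every resolvent is nonspreading, that is, $(2,1)$-generalized hybrid. Our last theorem shows that the first parameter can be lowered exactly when $\kappa(B)<\infty$, with sharp constants in both directions.

**Theorem 15** *Let $B$ be a maximal monotone operator on $H$, and let $\lambda>0$ and $0<s<1$.*

(1) *If $\kappa(B)\le\lambda\sqrt s/(1-s)$, then $J_\lambda$ is $(1+s,1)$-generalized hybrid on $H$.*

(2) *If $J_\lambda$ is $(1+s,1)$-generalized hybrid on $H$, then $\kappa(B)\le\lambda\sqrt s/(1-\sqrt s)^2$.*

*The constant in (1) is best possible for $H=\mathbb R^2$, and that in (2) is best possible for $H=\mathbb R$.*

*Proof* Replacing $B$ by $\lambda B$, we may assume $\lambda=1$. Write $x=z+u$ and $y=z'+v$ with $u\in Bz$ and $v\in Bz'$. By Lemma 5, $J_1$ is $(1+s,1)$-generalized hybrid if and only if

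$$2\langle z-z',su-v\rangle+s\|u\|^2+\|v\|^2\ge0\quad\text{whenever }u\in Bz,\ v\in Bz'. \tag{4.5}$$

(1) Let $p$ be the zero of $B$ nearest to $z$. Using monotonicity twice, we have

$$\begin{aligned}\langle z-z',su-v\rangle&=s\langle z-z',u-v\rangle+(1-s)\langle z'-z,v\rangle\\&\ge(1-s)\langle p-z,v\rangle\ge-(1-s)\kappa(B)\|u\|\|v\|\ge-r\|u\|\|v\|.\end{aligned}$$

This implies (4.5).

(2) Let $u\in Bz$, and put $b=1/(1-r)$, $z'=J_bz$ and $v=(z-z')/b\in Bz'$. From (4.5),

$$0\ge(2b-1)\|v\|^2-2bs\|u\|\|v\|-s\|u\|^2=\bigl(\|v\|-r\|u\|\bigr)\bigl((2b-1)\|v\|+r\|u\|\bigr).$$

Hence $\|v\|\le r\|u\|$ and $\|z-z'\|\le br\|u\|$. Repeating this step, we find that $\{J_b^nz\}$ converges to a point $p$ with

$$\|z-p\|\le \frac{r}{(1-r)^2}\|u\|.$$

The corresponding elements of $BJ_b^nz$ tend to $0$. Since the graph of $B$ is closed, $0\in Bp$.

For sharpness in (1), let $B=R/\kappa$, where $\kappa>0$ and $R$ is the rotation of $\mathbb R^2$ through a right angle. Then $\kappa(B)=\kappa$. With $\|u\|=1$ and $v=rR^{-1}u$, inequality (4.5) reads $2s-2\kappa(1-s)r\ge0$. It fails whenever $\kappa>r/(1-s)$.

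For sharpness in (2), let $B=I/\kappa$ on $\mathbb R$ with $\kappa=r/(1-r)^2$. Then $\kappa(B)=\kappa$ and $K(1+s,1)=1+\kappa$, so $J_1$ is the mapping in Lemma 6(1). □

Theorem 15 applies in particular to the equilibrium problems of [5]. Under conditions (A1)-(A4) there, the resolvent of a bifunction is the resolvent of a maximal monotone operator whose zeros are the equilibrium points [18].
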